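# Multiplier bootstrap for goodness-of-fit testing in quantile regression: sharp scaling conditions under random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many parameters the loss-difference test in quantile regression can accommodate. Consider $n$ observations, $d=o(n)$ parameters and $q$ linear restrictions, with a sub-Gaussian design and a conditional error density that is Lipschitz at zero. We prove that the Wilks approximation and the Rademacher multiplier bootstrap are valid for all such models if and only if
$$d^4=o(n^2q)\quad\text{and}\quad dq=o(n).$$
When either condition fails, the type I error can be arbitrarily close to one. The valid region reaches $d=o(n^{3/5})$. If the density has a Lipschitz derivative, the second condition can be dropped and the region reaches $d=o(n^{2/3})$. The proof combines a logarithm-free curvature bound at resolution $d/n$ with a replacement argument for the minimum of the loss.

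*Keywords:* quantile regression; multiplier bootstrap; goodness-of-fit test; Wilks phenomenon; growing dimension; phase transition.

## 1. Introduction

### 1.1 Quantile regression with many parameters

Distribution theory for quantile regression (Koenker & Bassett, 1978) in growing dimension usually starts from a Bahadur representation; see Welsh (1989), He & Shao (2000) and Belloni *et al.* (2019). Under sub-Gaussian random design, Pan & Zhou (2021) used this approach to justify normal and Rademacher bootstrap approximations for linear contrasts when $d^3(\log n)^2=o(n)$. For a smoothed estimator, He *et al.* (2023) relaxed the requirement to $d^{8/3}=o(n)$, up to logarithms.

Linearizing the estimator has a natural limit at $d\asymp\sqrt n$. At that point the bias of an $M$-estimator can be as large as the standard error of a coordinate (Mammen, 1989). We show that a test based on the minimum of the quantile loss can remain valid well past this limit, and we find exactly where it stops.

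### 1.2 Goodness-of-fit testing for quantile regression

The analogue of the likelihood ratio statistic is the difference between the restricted and unrestricted minima of the quantile loss (Koenker & Bassett, 1982). Its null distribution involves the unknown error density. Chen *et al.* (2008) calibrated it by random weighting for fixed $d$. Pan & Zhou (2021, Section 2.3) proposed Rademacher weights and found in simulations that the test holds its level where the Wald test does not. Their theorems do not cover this test.

More is known for likelihoods. Portnoy (1988) proved Wilks' theorem for a simple hypothesis in exponential families when $d^{3/2}=o(n)$, and He *et al.* (2021) found phase transitions for classical tests on Gaussian means and covariances. Spokoiny & Zhilova (2015) justified the multiplier bootstrap for quasi-likelihood ratios when $d^3/n$ is small. When $d$ is proportional to $n$, both chi-squared calibration and the bootstrap can fail (Sur *et al.*, 2019; El Karoui & Purdom, 2018).

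In Section 2.1 we give a non-asymptotic Wilks expansion for the unsmoothed quantile loss, with any number of restrictions and with heteroscedastic, asymmetric errors (Theorem 2.1). Section 2.2 establishes the size and local power of the bootstrap test (Theorem 2.2). Section 2.3 shows that the scaling conditions are necessary (Theorem 2.3).

Two steps carry the proof. The first controls curvature at resolution $d/n$ by showing that points with both an atypical Hessian and a small gradient occupy very little volume. The second computes the expected minimum by replacing the summands one at a time. The leading replacement error is too large to bound in absolute value, and we control its mean through a trace identity.

Several tools are borrowed. Convolution smoothing, used here only within the proofs, follows Fernandes *et al.* (2021) and He *et al.* (2023). The leave-one-out Newton step follows El Karoui (2018). Lindeberg replacement for nonlinear functionals follows Chatterjee (2006) and Korada & Montanari (2011). Balancing small-ball probabilities against entropy is familiar from Rudelson & Vershynin (2009).

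### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, $\mathbf I$ for the identity and $I(\cdot)$ for an indicator. The variable $U$ is standard normal and independent of everything else. Throughout, $1\le q\le d$ and
$$\bar d=d+(\log n)^3,\qquad b=\bar d/n,\qquad \eta=nb^2/\sqrt q .$$

## 2. Goodness-of-fit testing under random design

### 2.1 Finite sample Wilks expansion

Fix $\tau\in(0,1)$. We observe independent copies $(y_i,x_i)$ of $(y,x)$, where
$$y=\langle x,\beta^*\rangle+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau ,$$
and the first coordinate of $x\in\mathbb R^d$ equals one. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $Q_n(\beta)=n^{-1}\sum_i\rho_\tau(y_i-\langle x_i,\beta\rangle)$. For an affine subspace $\Omega_0$ of codimension $q$, we test $H_0:\beta^*\in\Omega_0$ using
$$T_n=Q_n(\hat\beta_0)-Q_n(\hat\beta),$$
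where $\hat\beta_0$ and $\hat\beta$ are any minimizers over $\Omega_0$ and $\mathbb R^d$.

TABLE 1 *Scaling conditions for Gaussian or bootstrap calibration*

| Setting | Target | Scaling condition |
|---|---|---|
| Exponential family (Portnoy, 1988) | Simple hypothesis | $d^{3/2}=o(n)$ |
| Pinball loss (Pan & Zhou, 2021) | One contrast | $d^3(\log n)^2=o(n)$ |
| Smoothed pinball loss (He *et al.*, 2023) | One contrast | $d^{8/3}=o(n)$, up to logarithms |
| Pinball loss, Lipschitz density (this work) | $q$ restrictions | $d^4=o(n^2q)$ and $dq=o(n)$; sharp |
| Pinball loss, smooth density (this work) | $q$ restrictions | $d^4=o(n^2q)$; sharp |

Let $f_x$ and $F_x$ be the conditional density and distribution function of $\varepsilon$. The first two conditions are those of Pan & Zhou (2021).

**Condition 1** (Random design). The matrix $\boldsymbol\Sigma=\mathbb E(xx^\intercal)$ is nonsingular, and $\mathbb P(|\langle u,x\rangle|\ge\upsilon_0\|\boldsymbol\Sigma^{1/2}u\|t)\le2e^{-t^2/2}$ for all $u\ne0$ and $t\ge0$.

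**Condition 2** (Error density). Almost surely, $0<\underline f\le f_x(0)\le\bar f$ and $|f_x(u)-f_x(0)|\le L_0|u|$ for all $u$. We take $L_0\ge1$.

**Condition 3** (Smoothness index). For some $s\in[1,2]$, almost surely $|f_x(u)+f_x(-u)-2f_x(0)|\le L_1|u|^s$ for all $u$.

For $s=1$, Condition 3 follows from Condition 2. For $s>1$, it holds if $f_x'$ is uniformly Hölder continuous of order $s-1$.

Put $\mathbf S=\mathbb E\{f_x(0)xx^\intercal\}$ and $\psi_i=\tau-I(\varepsilon_i\le0)$. Let $\Pi$ be the rank-$q$ orthogonal projection with kernel $\mathbf S^{1/2}(\Omega_0-\Omega_0)$. For any $\beta_0\in\Omega_0$, define
$$Z=\frac1{\sqrt n}\sum_{i=1}^n\psi_i\Pi\mathbf S^{-1/2}x_i,\qquad \mu=\Pi\mathbf S^{1/2}(\beta^*-\beta_0).$$
The null hypothesis is $\mu=0$.

**THEOREM 2.1** Assume Conditions 1–3 and $n\|\mu\|^2\le M\sqrt q$. Then, for every $t>0$,
$$\mathbb P\Big(\big|2nT_n-\|Z+\sqrt n\mu\|^2\big|>t\sqrt q\Big)\le\frac{c_2}{t}\big(\eta^{1/12}+\sqrt q\,b^{s/2}\big)+\frac1n \tag{2.1}$$
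whenever $\eta\le c_1$. Here $c_1,c_2>0$ depend only on $\tau$, $M$ and the constants in the conditions.

The exponent $1/12$ has not been optimized. The bound tends to zero exactly when
$$\frac{d^4}{n^2q}\to0\qquad\text{and}\qquad q\Big(\frac dn\Big)^s\to0. \tag{2.2}$$

**REMARK 2.1** (Large-$d$ asymptotics). For bounded $q$, (2.2) reads $d=o(\sqrt n)$. For $q\asymp d$, it reads $d=o(n^{s/(s+1)})$. Some $q$ satisfies (2.2) if and only if $d=o(n^{(s+2)/(s+4)})$. Under Conditions 1 and 2 alone, the largest models therefore have $d$ just below $n^{3/5}$ and $q$ near $n^{2/5}$. For $s=2$, the first requirement in (2.2) implies the second.

### 2.2 Multiplier bootstrap

Let $e_1,\dots,e_n$ be independent Rademacher variables, independent of the data, and let $\mathbb P^*$ denote probability given the data. Define
$$Q_n^\flat(\beta)=\frac1n\sum_{i=1}^n(1+e_i)\rho_\tau(y_i-\langle x_i,\beta\rangle),$$
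$$T_n^\flat=\Big\{\min_{\Omega_0}Q_n^\flat-\min_{\mathbb R^d}Q_n^\flat\Big\}-\big\{Q_n^\flat(\hat\beta_0)-Q_n^\flat(\hat\beta)\big\}.$$
For $\alpha\in(0,1)$, the test rejects when $T_n>\gamma_\alpha=\inf\{z:\mathbb P^*(T_n^\flat>z)\le\alpha\}$.

Let $G$ be a centered Gaussian vector with the covariance of $Z$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\|G\|^2$. In asymptotic statements the model may vary with $n$, while the constants in Conditions 1–3 are fixed.

**THEOREM 2.2** Assume Conditions 1–3, the scaling (2.2) and $n\|\mu\|^2=O(\sqrt q)$. Then
$$\sup_t\big|\mathbb P(2nT_n\le t)-\mathbb P(\|G+\sqrt n\mu\|^2\le t)\big|\to0,$$
$$\sup_t\big|\mathbb P^*(2nT_n^\flat\le t)-\mathbb P(\|G\|^2\le t)\big|\xrightarrow{\mathbb P}0 .$$
Consequently,
$$\mathbb P(T_n>\gamma_\alpha)-\mathbb P(\|G+\sqrt n\mu\|^2>c_\alpha)\to0,$$
and under $H_0$ the rejection probability tends to $\alpha$.

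The test thus has the local power of its Gaussian counterpart, at distances of order $q^{1/4}/\sqrt n$. If $f_x(0)\equiv f_0$, the theorem gives the $\chi_q^2$ approximation for $2nf_0T_n/\{\tau(1-\tau)\}$ under $H_0$.

### 2.3 Necessity of the scaling conditions

**THEOREM 2.3** Fix $s\in[1,2]$ and $\tau,\alpha,\epsilon\in(0,1)$. Suppose that $d=o(n)$ and that (2.2) fails. Let the design consist of an intercept and independent standard Gaussian covariates, and let the errors be independent of the design.

(i) There is a sequence of null models satisfying Conditions 1–3 for which $\limsup_n\mathbb P(T_n>\gamma_\alpha)\ge1-\epsilon$.

(ii) There is such a sequence, with a fixed error density of Hölder smoothness $s$, for which $\liminf_n\mathbb P(T_n>\gamma_\alpha)\le\epsilon$.

In both cases the Gaussian approximation for $T_n$ in Theorem 2.2 also fails.

**REMARK 2.2** The two boundaries have different causes. The first comes from a bias of length $d/n$, which adds a term of order $d^2/n$ to $nT_n$. The second arises because the fitted values sample the density at distance $\sqrt{d/n}$ from zero, which adds a term of order $q(d/n)^{s/2}$. Each term competes with the standard deviation $\sqrt q$.

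**REMARK 2.3** With Laplace errors and $\tau=1/2$, $T_n$ is a multiple of the log-likelihood ratio. The calculation in Case 2 of Section 3.4 applies to this density. For $q=d$, it shows that Wilks' approximation fails throughout $\sqrt n\ll d\ll n^{2/3}$, a range in which it holds for regular exponential families.

## 3. Proofs of main results

The constants $c,C,C_1,\kappa_0$, and those implicit in $O(\cdot)$ and $O_{\mathbb P}(\cdot)$, depend only on $(\tau,\upsilon_0,\underline f,\bar f)$. They do not depend on $L_0$, which matters for Theorem 2.3. We assume $\|\mu\|^2\le b\le b_0$, where the small constant $b_0$ may also depend on $L_0$.

### 3.1 Preliminaries

Replace $x$ by $\mathbf S^{-1/2}x$ and $\beta$ by $\delta=\mathbf S^{1/2}(\beta-\beta^*)$. Then $\mathbb E\{f_x(0)xx^\intercal\}=\mathbf I$ and $c\mathbf I\preceq\boldsymbol\Sigma\preceq C\mathbf I$. Unit marginals of $x$ have sub-Gaussian norm at most $C$, and $\langle u_0,x\rangle\equiv1$ for some $\|u_0\|\le C$.

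The parameter spaces become $\mathcal A_1=\mathbb R^d$ and $\mathcal A_0=\{\delta:\Pi\delta=-\mu\}$. The projections onto their direction spaces are $P_1=\mathbf I$ and $P_0=\mathbf I-\Pi$. Put
$$\xi_1=\frac1n\sum_i\psi_ix_i,\qquad \xi_0=P_0\xi_1-\mu,\qquad \nu=\xi_1-\xi_0=\frac Z{\sqrt n}+\mu,\qquad \bar q=q+n\|\mu\|^2 .$$

The population excess loss is $Q(\delta)=\|\delta\|^2/2+R(\delta)$, where
$$R(\delta)=\mathbb E\phi_x(\langle x,\delta\rangle),\qquad \phi_x(t)=\int_0^t\{F_x(u)-\tau-f_x(0)u\}\,du .$$
Since $|\phi_x''(t)|\le L_0|t|$, we have $\|\nabla R(\delta)\|\le CL_0\|\delta\|^2$, and $\nabla R$ is $CL_0t$-Lipschitz on the ball of radius $t$. Define the deterministic drift
$$\Delta_n=\frac n2\mathbb E\big\{\|\nabla R(\xi_1)\|^2-\|P_0\nabla R(\xi_0)\|^2\big\}-n\mathbb E\{R(\xi_1)-R(\xi_0)\}. \tag{3.1}$$

Next we smooth the loss at bandwidth $h=\kappa b$, where $\kappa_0\le\kappa\le b^{-1/3}$ and $\kappa_0$ is large. Let $K(t)=(1-|t|)_+$, $K_h=h^{-1}K(\cdot/h)$, $\rho_{\tau,h}=\rho_\tau*K_h$ and $\psi_h=\rho_{\tau,h}'$. Then $\psi_h'=K_h$ and
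$$0\le\rho_{\tau,h}(t)-\rho_\tau(t)\le hI(|t|\le h).$$
Each observation has a smoothed loss and a surrogate with the same mean $Q_h=\mathbb E\ell_i$:
$$\ell_i(\delta)=\rho_{\tau,h}(\varepsilon_i-\langle x_i,\delta\rangle)-\rho_\tau(\varepsilon_i),\qquad \tilde\ell_i(\delta)=Q_h(\delta)-\psi_i\langle x_i,\delta\rangle .$$
Let $r=C_1\sqrt b$ with $C_1$ large. For $\|\delta\|\le3r$, Condition 2 gives
$$Q_h(\delta)=Q(\delta)+O(h^2),\quad \nabla Q_h(\delta)=\delta+O(L_0b),\quad \nabla^2Q_h(\delta)=\mathbf I+O(L_0\sqrt b). \tag{3.2}$$

A *mixed loss* is a function
$$\mathcal L=\sum_{i\in\mathcal I}\ell_i+\sum_{i\in\mathcal J}\tilde\ell_i$$
on $\mathcal A\in\{\mathcal A_0,\mathcal A_1\}$, where $\mathcal I,\mathcal J$ are disjoint and $n-2\le|\mathcal I|+|\mathcal J|\le n$. Its derivatives are taken along $\mathcal A$, and $P$ denotes the corresponding projection. Let $\hat\delta$ minimize $\mathcal L$ over $\mathcal A\cap\{\|\delta\|\le2r\}$, and let $H=\nabla^2\mathcal L(\hat\delta)$. We set $H^{-1}=0$ unless $H\succeq n\mathbf I/2$.

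With these conventions, the integrands below have moments bounded by powers of $n$. Events of probability $O(ne^{-\bar d})$ therefore contribute $O(n^{-10})$ to expectations, and we discard them without comment.

**PROPOSITION 3.1** There is an event of probability at least $1-4e^{-\bar d}$, determined by the observations in $\mathcal L$, on which the following hold. These observations satisfy $\|x_i\|^2\le C\bar d$, and $\|\hat\delta\|\le r$. For all $\delta\in\mathcal A$ with $\|\delta\|\le2r$ and $\|\delta-\hat\delta\|\le\kappa h$,
$$\|n^{-1}\nabla^2\mathcal L(\delta)-\mathbf I\|\le C\kappa^{-1/3}\le\tfrac12,\qquad |W(\delta)|+\Big\|\sum_{i\in W(\delta)}x_ix_i^\intercal\Big\|\le Cnh, \tag{3.3}$$
where $W(\delta)=\{i\in\mathcal I:|\varepsilon_i-\langle x_i,\delta\rangle|\le2h\}$.

If $|\mathcal I|=n$, every minimizer of the unsmoothed loss on $\mathcal A$ is within $Ch$ of $\hat\delta$, and the two minima differ by at most $Cnh^2$.

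In the next three propositions, $\kappa\le b^{-1/4}$. For a new independent observation $(x,\varepsilon)$, put $z=Px$. For $|a|\le1$, let $\hat\delta(a)$ minimize $\mathcal L-a\langle x,\cdot\rangle$.

**PROPOSITION 3.2** Work on the event of Proposition 3.1 and on $\|x\|^2\le C\bar d$.

(i) Adding $-a\langle x,\cdot\rangle$, or either loss of the new observation, moves the minimizer by at most $C\sqrt{\bar d}/n$. Each fitted value moves by at most $Cb\le h$. The map $a\mapsto\hat\delta(a)$ is $C\sqrt{\bar d}/n$-Lipschitz.

(ii) The variable $Y=\sup_{|a|\le1}\|\hat\delta(a)-\hat\delta-aH^{-1}z\|$ satisfies $(\mathbb EY^2)^{1/2}\le C(\kappa^{-1}+L_0\sqrt n\,b)/n$.

For $\mathcal L=\sum_{i=1}^n\ell_i$, let $\hat\delta_k$ be the minimizer on $\mathcal A_k$. Put $D=\hat\delta_1-\hat\delta_0$ and $\Lambda=\mathcal L(\hat\delta_0)-\mathcal L(\hat\delta_1)$.

**PROPOSITION 3.3** We have
$$\big|\mathbb E(\Lambda-n\|\nu\|^2/2)-\Delta_n\big|\le C\{(\kappa^2+L_0)nb^2+\sqrt n\,b+nb\|\mu\|\}.$$

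**PROPOSITION 3.4** We have
$$n\mathbb E\|D-\nu\|^2+\operatorname{var}(\Lambda-n\|\nu\|^2/2)\le C(\kappa^{-2/3}\bar q+L_0^2nb^2).$$

**PROPOSITION 3.5** Let $v_k(x)=\tau(1-\tau)x^\intercal P_k\boldsymbol\Sigma P_kx/n$. Then
$$n\mathbb ER(P_k\xi_1)=n\mathbb E\phi_x\big(\sqrt{v_k(x)}\,U\big)+O(L_0nb^2),\qquad k=0,1, \tag{3.4}$$
$$n|\mathbb E\{R(\xi_1)-R(\xi_0)\}|\le C\{L_1qb^{s/2}+L_0nb(b+\|\mu\|)\}. \tag{3.5}$$

These propositions are proved in the Appendix.

### 3.2 Proof of Theorem 2.1

Define
$$\mathcal E=\kappa^{-1/3}\sqrt{\bar q}+(\kappa^2+L_0)nb^2+(\kappa+L_0)\sqrt n\,b+nb\|\mu\|.$$
By Proposition 3.1, $|nT_n-\Lambda|\le C\kappa^2nb^2$ with probability at least $1-1/n$. Propositions 3.3 and 3.4 and Markov's inequality then give
$$\mathbb P\big(|nT_n-n\|\nu\|^2/2-\Delta_n|>t\mathcal E\big)\le C/t+1/n. \tag{3.6}$$
By (3.5) and $\mathbb E\|\xi_k\|^4\le Cb^2$,
$$|\Delta_n|\le C\{L_0^2nb^2+L_1qb^{s/2}+L_0nb\|\mu\|\}. \tag{3.7}$$

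Take $\kappa=\eta^{-1/4}$. Since $\eta\ge\sqrt{\bar d}\,b$, a small $c_1$ ensures that $n$ is large, that $\|\mu\|^2\le b\le b_0$, and that $\kappa_0\le\kappa\le(4b)^{-1/4}$. Moreover,
$$nb^2=\eta\sqrt q,\qquad \sqrt n\,b\le\sqrt{\eta q},\qquad nb\|\mu\|\le\sqrt{M\eta q}.$$
Substituting these into (3.6) and (3.7) proves (2.1). ∎

### 3.3 Proof of Theorem 2.2

*Step 1: expansion of the bootstrap statistic.* This step requires only $b\to0$, $\|\mu\|^2\le b$ and $\kappa_0\le\kappa\le(4b)^{-1/4}$.

Let $Z^\flat=n^{-1/2}\sum_ie_i\psi_i\Pi x_i$. Let $N=n/2+O_{\mathbb P}(\sqrt n)$ count the indices with $e_i=1$, and let $T_N'$ be the test statistic computed from those observations. Write $\delta_1',\delta_0'$ for the unsmoothed full-sample estimators. By definition,
$$nT_n^\flat=2NT_N'-nT_n-\sum_ie_ik_i, \tag{3.8}$$
where $k_i=\rho_\tau(\varepsilon_i-\langle x_i,\delta_0'\rangle)-\rho_\tau(\varepsilon_i-\langle x_i,\delta_1'\rangle)$.

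Given the multipliers, the retained observations are independent and identically distributed. Applying (3.6) to them yields
$$2NT_N'=\tfrac12\|Z^\flat+\sqrt n\nu\|^2+2\Delta_N+O_{\mathbb P}(\mathcal E).$$
Here $\Delta_N$ is (3.1) for the same model and sample size $N$. Replacing $N$ by $n/2$ in the quadratic form costs $O_{\mathbb P}(\bar q/\sqrt n)=O_{\mathbb P}(\sqrt{b\bar q})$, which is absorbed in $\mathcal E$.

We can write $k_i=a_i\langle x_i,\delta_1'-\delta_0'\rangle$ with $|a_i|\le1$. Further, $a_i=\psi_i$ outside
$$J=\{i:|\varepsilon_i|\le|\langle x_i,\delta_0'\rangle|\vee|\langle x_i,\delta_1'\rangle|\}.$$
For each $k$, a net on the sphere and a union bound give
$$\max_{|J'|\le k}\Big\|\sum_{i\in J'}x_ix_i^\intercal\Big\|\le C\{\bar d+k\log(en/k)\}$$
with probability at least $1-e^{-\bar d}$.

Taking $k=n$ shows that at most $Cnb^{1/3}$ fitted values exceed $b^{1/3}$ in magnitude. With probability tending to one, at most $Cnb^{1/3}$ errors have magnitude below $b^{1/3}$. Hence $|J|\le Cnb^{1/3}$, and
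$$\sum_i(k_i-\psi_i\langle x_i,\nu\rangle)^2\le Cn\|\delta_1'-\delta_0'-\nu\|^2+Cnb^{1/3}\log(1/b)\|\nu\|^2 .$$
The right side is $O_{\mathbb P}(\mathcal E^2)$ by Propositions 3.1 and 3.4. Chebyshev's inequality, conditionally on the data, gives $\sum_ie_ik_i=\langle Z^\flat,\sqrt n\nu\rangle+O_{\mathbb P}(\mathcal E)$. Thus (3.8) becomes
$$nT_n^\flat=\tfrac12\|Z^\flat\|^2+2\Delta_N-\Delta_n+O_{\mathbb P}(\mathcal E). \tag{3.9}$$
Under (2.2), with $\kappa=\eta^{-1/4}$, all terms after the first are $o_{\mathbb P}(\sqrt q)$.

*Step 2: Gaussian approximation.* Let $\varphi$ be bounded with three bounded derivatives, and put $m_n=\mathbb E\|G\|^2$. In
$$\mathbb E\varphi\big((\|Z+\sqrt n\mu\|^2-m_n)/\sqrt q\big),$$
replace the summands $\zeta_i=\psi_i\Pi x_i$ one at a time by Gaussian vectors with the same covariance.

Let $V$ be the sum of $\sqrt n\mu$ and the other normalized summands. The $i$th summand contributes $A+B$ to the argument, where
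$$A=2\langle V,\zeta_i\rangle/\sqrt{nq},\qquad B=\|\zeta_i\|^2/(n\sqrt q).$$
The conditional means of $A$, $B$ and $A^2$ are unchanged by the replacement. The $L^3$ norms of $A$ and $B$ are $O(n^{-1/2})$ and $O(\sqrt q/n)$. Taylor's formula bounds the total error by a multiple of $\sqrt{q/n}$.

The same argument applies jointly to two versions of $Z^\flat$ built from independent multipliers and the same data. They are uncorrelated, so their Gaussian counterparts are independent. Comparing first and second moments gives
$$\mathbb E^*\varphi\big((\|Z^\flat\|^2-m_n)/\sqrt q\big)-\mathbb E\varphi\big((\|G\|^2-m_n)/\sqrt q\big)\to0\quad\text{in }L^2 .$$

The $q$ nonzero eigenvalues of the covariance of $G$ lie in $[c,C]$. Every subsequence therefore has a further subsequence along which both standardized Gaussian quadratic forms converge to continuous laws supported on intervals. These laws are nondegenerate quadratic forms if $q$ stays bounded, and normal if $q\to\infty$. Pólya's theorem, Theorem 2.1 and (3.9) now give both uniform approximations. The standardized quantiles converge along the same subsequences, which proves the last assertion. ∎

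### 3.4 Proof of Theorem 2.3

Let $\beta^*=0$, and let $\Omega_0$ set the first $q$ coordinates, including the intercept, to zero. Fix a distribution function $F_*$ with $F_*(0)=\tau$, whose density is smooth, compactly supported and equal to one on some $[-t_0,t_0]$. The error distribution will be $F_*+\Upsilon$, with $\Upsilon(0)=\Upsilon'(0)=0$. Thus $\mathbf S=\boldsymbol\Sigma=\mathbf I$ and $\phi'=\Upsilon$ on $[-t_0,t_0]$.

Let $\lambda\ge1$ be a large constant. Let $\chi$ be an even smooth cutoff equal to one near zero. We take its support small enough, independently of $\lambda$, that the perturbations below define densities.

Both $\|Z\|^2$ and $\|Z^\flat\|^2$ have mean $m_n$ and variance $O(q)$. With $\kappa=\kappa_0$, (3.6) and (3.9) imply
$$n(T_n-T_n^\flat)=2(\Delta_n-\Delta_N)+O_{\mathbb P}\big(\sqrt q+L_0nb^2+L_0\sqrt n\,b\big). \tag{3.10}$$
By Markov's inequality,
$$\mathbb P(T_n\le\gamma_\alpha)\le\frac{\mathbb P(T_n^\flat\ge T_n)}{\alpha},\qquad \mathbb P(T_n>\gamma_\alpha)\le\frac{\mathbb P(T_n^\flat\le T_n)}{1-\alpha}.$$
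It therefore suffices to make the drift in (3.10) exceed the error scale by an arbitrarily large constant factor, with either sign. After passing to a subsequence, one of two cases holds.

*Case 1: $d^2/(n\sqrt q)$ is bounded away from zero.* Put $\sigma^2=\tau(1-\tau)d/n\asymp b$. We use two perturbations.

- For (i), take $\Upsilon(t)=\lambda\sigma^2g(t/\sigma)$. Here $g$ is even, smooth, compactly supported and zero near the origin, with $\mathbb Eg(U)=1$ and $\mathbb Eg(\sqrt2U)=0$. Such a function exists because the two normal densities are linearly independent on every interval.
- For (ii), take $\Upsilon(t)=\lambda t^2\chi(\lambda t)$ and put $g(t)=t^2$.

In both examples $L_0\le C\lambda$. Since $\Upsilon'$ is odd, Condition 3 holds for every $s\in[1,2]$ with $L_1\le C$. By (3.5) with $s=2$, the second part of (3.1) is $O(\lambda nb^2)$.

Write $\delta=(\theta,\gamma)$, with $\theta$ the intercept. The intercept component of $\nabla R(\delta)$ is $\mathbb E\phi'(\theta+\|\gamma\|U)$. The remaining components have norm $|\mathbb E\{U\phi'(\theta+\|\gamma\|U)\}|$.

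At a sample size $N$ with $n/N\to a\in\{1,2\}$, the vector $\xi_1$ satisfies $\theta/\sigma\to0$ and $\|\gamma\|/\sigma\to\sqrt a$ in probability. The vector $\xi_0$ has $\theta=0$. Also, $\phi'(\sigma t)/\sigma^2\to\lambda g(t)$ locally uniformly, and this ratio is bounded in magnitude by $L_0t^2$. Since $g$ is even and $\|\xi_k\|/\sigma$ has bounded moments of all orders,
$$\sigma^{-4}\mathbb E\|\nabla R(\xi_1)\|^2\to\lambda^2\{\mathbb Eg(\sqrt aU)\}^2,\qquad \sigma^{-4}\mathbb E\|P_0\nabla R(\xi_0)\|^2\to0 .$$
Consequently, for $N\sim n/2$ and all large $n$,
$$\Delta_n=\tfrac12n\lambda^2\sigma^4+O(\lambda nb^2),\qquad \Delta_n-\Delta_N=\pm\tfrac12n\lambda^2\sigma^4+O(\lambda nb^2).$$
The sign is positive in (i) and negative in (ii). The error scale in (3.10) is at most a multiple of $\lambda nb^2$, where the multiple does not depend on $\lambda$. A large $\lambda$ completes this case.

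*Case 2: $nb^2=o(\sqrt q)$ and $q(d/n)^s$ is bounded away from zero.* Take $\Upsilon(t)=\pm\lambda t|t|^s\chi(\lambda t)$. This gives a fixed density of Hölder smoothness $s$. The function $\phi(t)$ differs from $\pm\lambda|t|^{s+2}/(s+2)$ by at most a $\lambda$-dependent multiple of $t^4$. By (3.4), for $N\asymp n$,
$$\Delta_N=\mp c_s\lambda N^{-s/2}\,\mathbb E\big(\|x\|^{s+2}-\|P_0x\|^{s+2}\big)+o(\sqrt q),$$
where $c_s>0$ depends only on $s$ and $\tau$. The expectation is at least
$$\mathbb E(\|x\|^s\|\Pi x\|^2)\ge\mathbb E\|x\|^s\,\mathbb E\|\Pi x\|^2\ge cd^{s/2}q,$$
because both factors are increasing in the independent variables $x_j^2$. Hence, for $N\sim n/2$,
$$\pm(\Delta_n-\Delta_N)\ge c\lambda q(d/n)^{s/2}-o(\sqrt q).$$
The error scale in (3.10) is $(1+o(1))\sqrt q$, so a large $\lambda$ again suffices.

In each example $|\Delta_n|$ itself exceeds the error scale by an arbitrarily large factor. By (3.6), the Gaussian approximation fails as well. ∎

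## References

1. Belloni, A., Chernozhukov, V., Chetverikov, D. & Fernández-Val, I. (2019) Conditional quantile processes based on series or many regressors. *J. Econometrics*, **213**, 4–29.
2. Chatterjee, S. (2006) A generalization of the Lindeberg principle. *Ann. Probab.*, **34**, 2061–2076.
3. Chen, K., Ying, Z., Zhang, H. & Zhao, L. (2008) Analysis of least absolute deviation. *Biometrika*, **95**, 107–122.
4. El Karoui, N. (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, **170**, 95–175.
5. El Karoui, N. & Purdom, E. (2018) Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.*, **19**(5), 1–66.
6. Fernandes, M., Guerre, E. & Horta, E. (2021) Smoothing quantile regressions. *J. Bus. Econ. Stat.*, **39**, 338–357.
7. He, X., Pan, X., Tan, K. M. & Zhou, W.-X. (2023) Smoothed quantile regression with large-scale inference. *J. Econometrics*, **232**, 367–388.
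8. He, X. & Shao, Q.-M. (2000) On parameters of increasing dimensions. *J. Multivariate Anal.*, **73**, 120–135.
9. He, Y., Meng, B., Zeng, Z. & Xu, G. (2021) On the phase transition of Wilks' phenomenon. *Biometrika*, **108**, 741–748.
10. Koenker, R. & Bassett, G. (1978) Regression quantiles. *Econometrica*, **46**, 33–50.
11. Koenker, R. & Bassett, G. (1982) Tests of linear hypotheses and $\ell_1$ estimation. *Econometrica*, **50**, 1577–1583.
12. Korada, S. B. & Montanari, A. (2011) Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, **57**, 2440–2450.
13. Ledoux, M. & Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer.
14. Mammen, E. (1989) Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Stat.*, **17**, 382–400.
15. Pan, X. & Zhou, W.-X. (2021) Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Inf. Inference*, **10**, 813–861.
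16. Portnoy, S. (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Stat.*, **16**, 356–366.
17. Rudelson, M. & Vershynin, R. (2009) Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, **62**, 1707–1739.
18. Spokoiny, V. & Zhilova, M. (2015) Bootstrap confidence sets under model misspecification. *Ann. Stat.*, **43**, 2653–2675.
19. Sur, P., Chen, Y. & Candès, E. J. (2019) The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Relat. Fields*, **175**, 487–558.
20. Welsh, A. H. (1989) On $M$-processes and $M$-estimation. *Ann. Stat.*, **17**, 337–361.

## A. Proofs of Propositions 3.1–3.5

### A.1 Proof of Proposition 3.1

*Step 1: localization.* A net argument gives the bound on $\|x_i\|$. Let $\delta^\circ$ be the point of $\mathcal A$ nearest the origin. Up to deterministic terms, each summand of $\mathcal L(\delta^\circ+v)-\mathcal L(\delta^\circ)$ is a 1-Lipschitz function of $\langle x_i,v\rangle$ that vanishes at zero.

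By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the centered supremum over $\|v\|\le r/2$ has exponential moments bounded by those of $2r\|\sum_ie_ix_i\|$. It is therefore at most $Crn\sqrt b$ with probability at least $1-e^{-\bar d}$. By (3.2), the mean increment is at least $nr^2/16$ when $\|v\|=r/2$. For large $C_1$, convexity gives $\|\hat\delta\|\le r$, and so $\nabla\mathcal L(\hat\delta)=0$.

*Step 2: bounds at a fixed point.* Let $\bar g(t)=e^{-|t|}$. For $g\in\{K,\bar g\}$, define
$$H_g(\delta)=\frac1{nh}\sum_{i\in\mathcal I}g\Big(\frac{\varepsilon_i-\langle x_i,\delta\rangle}h\Big)x_ix_i^\intercal,\qquad \mathsf D(\delta)=\max_g\|H_g(\delta)-\mathbb EH_g(\delta)\|.$$
For $\|\delta\|\le3r$, Condition 2 gives
$$\mathbb EH_g(\delta)=\frac{|\mathcal I|}n\Big(\int g\Big)\mathbf I+O(L_0\sqrt b). \tag{A.1}$$
For a unit vector $u$, the $k$th moment of $g(\cdot)\langle u,x_i\rangle^2$ is at most $hC^kk!$. Bernstein's inequality and a net yield
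$$\mathbb P\{\mathsf D(\delta)>t\}\le4\cdot9^d\exp\{-c\kappa\bar d\min(t,t^2)\}. \tag{A.2}$$
The same bound holds for any fixed subset of the summands. Let $p=\dim\mathcal A$. If $p=0$, (A.2) already gives (A.4) below, so suppose $p\ge1$.

We use Esseen's inequality in the following rescaled form (Rudelson & Vershynin, 2009, Section 3). For any random vector $V\in\mathbb R^p$ and $B>0$,
$$\sup_v\mathbb P(\|V-v\|\le B)\le(CB/\sqrt p)^p\int_{\|\theta\|\le p/B}|\mathbb Ee^{2\pi\mathrm i\langle\theta,V\rangle}|\,d\theta .$$

Each summand of $\nabla\mathcal L(\delta)$ has bounded fourth marginal moments and covariance at least $c\mathbf I$. For the smoothed summands, the latter follows from
$$\mathbb E\big[\langle u,x_i\rangle^2\{\psi_h(\varepsilon_i-\langle x_i,\delta\rangle)-\psi_i\}^2\big]\le C\sqrt b .$$
Their characteristic functions are thus bounded in modulus by $e^{-c\|\theta\|^2}$ for $\|\theta\|\le c$. If $B\ge\kappa_0p$, a sum of at least $n/3$ of them lies in any given ball of radius $B$ with probability at most $(CB/\sqrt{pn})^p$.

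Split the observations into two halves. If $\mathsf D(\delta)>t$, one half has deviation greater than $t/2$. Condition on that half and apply the small-ball bound to the other. This gives
$$\mathbb P\{\mathsf D(\delta)>t,\ \|\nabla\mathcal L(\delta)\|\le B\}\le8\cdot9^de^{-c\kappa\bar d\min(t,t^2)}(CB/\sqrt{pn})^p. \tag{A.3}$$

*Step 3: the exceptional set has small volume.* For $j\ge0$, put $t_j=2^j\kappa^{-1/3}$, $B_j=4(1+t_j)\kappa nh$ and
$$\mathcal U_j=\{\delta\in\mathcal A:\|\delta\|\le3r,\ \mathsf D(\delta)>t_j,\ \|\nabla\mathcal L(\delta)\|\le B_j\}.$$
Let $\mathcal B$ be the centered ball of radius $b\sqrt{p/\bar d}$ in the direction space of $\mathcal A$. Integrating (A.3) over $\delta$ gives
$$\frac{\mathbb E\operatorname{vol}(\mathcal U_j)}{\operatorname{vol}(\mathcal B)}\le8\cdot9^d(CB_j/p)^pe^{-c2^j\kappa^{1/3}\bar d}\le\exp\big[\bar d\{C(j+\log\kappa)-c2^j\kappa^{1/3}\}\big].$$
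Here we used $nh=\kappa\bar d$ and $(\bar d/p)^p\le e^{\bar d}$. For large $\kappa_0$, Markov's inequality shows that, with probability at least $1-e^{-\bar d}$,
$$\operatorname{vol}(\mathcal U_j)<\operatorname{vol}(\mathcal B)/2\quad\text{for all }j.$$

*Step 4: from volume to every point.* We claim that on this event, for $\delta\in\mathcal A$,
$$\|\delta\|\le2r,\quad\|\nabla\mathcal L(\delta)\|\le3\kappa nh\quad\Longrightarrow\quad\mathsf D(\delta)\le2\kappa^{-1/3}. \tag{A.4}$$
Otherwise, $2t_j<\mathsf D(\delta)\le4t_j$ for some such $\delta$ and some $j$. Write $\bar g_i=\bar g\{(\varepsilon_i-\langle x_i,\delta\rangle)/h\}$. By (A.1) and the presence of an intercept,
$$\sum_{i\in\mathcal I}\bar g_i+\Big\|\sum_{i\in\mathcal I}\bar g_ix_ix_i^\intercal\Big\|\le C(1+t_j)nh .$$

Let $v$ be uniform on $\mathcal B$. Given the data, each $\langle x_i,v\rangle/h$ has sub-Gaussian norm at most $C/\kappa$. The functions $K$, $\bar g$ and $t\mapsto\psi_h(ht)$ all satisfy
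$$|g(t+w)-g(t)|\le C|w|e^{|w|}\bar g(t).$$
Choose $g$ and a unit vector $u$ attaining $\mathsf D(\delta)$. Then
$$\mathbb E_v|u^\intercal\{H_g(\delta+v)-H_g(\delta)\}u|\le C(1+t_j)/\kappa .$$
By Markov's inequality, (A.1) and $t_j\ge b^{1/9}$, we have $\mathsf D(\delta+v)>t_j$ on at least three quarters of $\mathcal B$.

Let $c_i$ be the change in $\psi_h(\varepsilon_i-\langle x_i,\cdot\rangle)$ between $\delta$ and $\delta+v$. We have $\mathbb E_vc_i^2\le C\bar g_i^2$, and
$$\Big\|\sum_ic_ix_i\Big\|^2\le\Big\|\sum_i\bar g_ix_ix_i^\intercal\Big\|\sum_i\frac{c_i^2}{\bar g_i}.$$
The surrogate gradients change by $O(nb)$ in total. Hence
$$\mathbb E_v\|\nabla\mathcal L(\delta+v)-\nabla\mathcal L(\delta)\|\le C(1+t_j)nh,$$
and $\|\nabla\mathcal L(\delta+v)\|\le B_j$ on at least three quarters of $\mathcal B$. So $\mathcal U_j$ contains half of $\delta+\mathcal B$. This contradiction proves (A.4).

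*Step 5: conclusion.* Wherever $\mathsf D(\delta)\le2\kappa^{-1/3}$, the bounds (3.3) follow from (3.2) and (A.1). Move along a segment from $\hat\delta$ within the stated neighborhood. As long as the gradient has norm at most $3\kappa nh$, the Hessian has norm at most $2n$. The gradient then has norm at most $2\kappa nh$. By continuity, (A.4) applies on the whole segment.

Finally, let $|\mathcal I|=n$. On this neighborhood the unsmoothed loss lies between $\mathcal L-Cnh^2$ and $\mathcal L$, while
$$\mathcal L(\delta)\ge\mathcal L(\hat\delta)+n\|\delta-\hat\delta\|^2/4 .$$
On a sphere around $\hat\delta$ whose radius is a large constant times $h$, the unsmoothed loss therefore exceeds its value at $\hat\delta$. Convexity gives both remaining assertions. ∎

### A.2 Proof of Proposition 3.2

By (3.3), $\mathcal L$ is $n/2$-strongly convex on the ball of radius $\kappa h$ around $\hat\delta$. Each added function is convex with gradient $O(\sqrt{\bar d})$. This proves (i).

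For (ii), put $w=H^{-1}z$ and $W=W(\hat\delta)$. Since $|\langle x_j,w\rangle|\le h$, the smoothed summands outside $W$ are affine between $\hat\delta$ and $\hat\delta+aw$. The function $K_h$ is $h^{-2}$-Lipschitz. Thus (3.2) and (3.3) give
$$\|\nabla\mathcal L(\hat\delta+aw)-az\|\le\frac{C\sqrt{nh}}{h^2}\Big(\sum_{j\in W}\langle x_j,w\rangle^4\Big)^{1/2}+CnL_0\sqrt b\,\|w\| .$$
The second term is $O(L_0\sqrt n\,b)$. Because $x$ is independent of $\mathcal L$,
$$\mathbb E_x\sum_{j\in W}\langle x_j,w\rangle^4\le Cn^{-4}\sum_{j\in W}\|x_j\|^4\le C\bar d^2h/n^3 .$$
The first term therefore has $L^2$ norm $O(\bar d/(nh))=O(\kappa^{-1})$. By strong convexity, $Y$ is at most $2/n$ times the sum of the two terms. ∎

### A.3 Proof of Proposition 3.3

Put $\omega=L_0b^2+b/\sqrt n$. Define the linear matrix-valued map
$$A(\delta)=\mathbb E\{f_x(0)\langle x,\delta\rangle zz^\intercal\},$$
which satisfies $\|A(\delta)\|\le C\|\delta\|$. By Proposition 3.2,
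$$\sqrt{b\bar d}\,(\mathbb EY^2)^{1/2}\le C\omega. \tag{A.5}$$

In Steps 1 and 2, $\mathcal L$ is a mixed loss with at least $n-1$ terms. A subscript "$-$" indicates deletion of one observation $(x,\varepsilon)$ with index $i\in\mathcal I$, and $m=\langle x,\hat\delta_-\rangle$. The first-order condition gives
$$\hat\delta=\hat\delta_-(a),\qquad a=\psi_h(\varepsilon-\langle x,\hat\delta_-(a)\rangle). \tag{A.6}$$
The map $a\mapsto\langle x,\hat\delta_-(a)\rangle$ is nondecreasing. Hence the solution $a$ is a nondecreasing function of $\varepsilon$. It passes from $\tau-1$ to $\tau$ within $|\varepsilon-m|\le2h$.

*Step 1: the bias.* We show that
$$\|P\,\mathbb E\hat\delta\|\le CL_0b. \tag{A.7}$$
Proposition 3.2(i) gives $|a-\psi_h(\varepsilon-m)|\le C(b/h)I(|\varepsilon-m|\le2h)$. Testing against unit vectors and using independence, we obtain
$$\mathbb E\nabla\ell_i(\hat\delta)=\mathbb E\nabla Q_h(\hat\delta_-)+O(b)=\mathbb E\nabla Q_h(\hat\delta)+O(b).$$
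For a surrogate, $\mathbb E\nabla\tilde\ell_i(\hat\delta)=\mathbb E\nabla Q_h(\hat\delta)$ exactly. Summing, and using $\nabla\mathcal L(\hat\delta)=0$ and (3.2), proves (A.7).

*Step 2: a trace identity.* Let $\Theta=\mathbb E\operatorname{tr}\{A(\hat\delta)H^{-1}\}$. The direct bound is $|\Theta|\le Cb^{3/2}$. We improve it to
$$|\Theta|\le C(\omega+b\|\mu\|). \tag{A.8}$$

Implicit differentiation gives $\partial\hat\delta/\partial\varepsilon_i=K_h(\varepsilon_i-\langle x_i,\hat\delta\rangle)H^{-1}z_i$. Expanding the last factor in $\operatorname{tr}A=\operatorname{tr}(AH^{-1}H)$ yields
$$\operatorname{tr}A(\hat\delta)=\sum_{i\in\mathcal I}z_i^\intercal A(\hat\delta)\frac{\partial\hat\delta}{\partial\varepsilon_i}+|\mathcal J|\operatorname{tr}\{A(\hat\delta)H^{-1}\nabla^2Q_h(\hat\delta)\}. \tag{A.9}$$
By (3.2), the last trace has expectation $\Theta+O(L_0b^2)$.

For a term in the sum, work on the event of Proposition 3.1 for $\mathcal L_-$ and on $\|x\|^2\le C\bar d$. Neither event involves $\varepsilon$. By (A.6), as $\varepsilon$ varies, $\hat\delta$ traverses a path of length $O(\sqrt{\bar d}/n)$ from $\hat\delta_-(\tau-1)$ to $\hat\delta_-(\tau)$. Along this path,
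$$f_x(\varepsilon)=f_x(0)+O\{L_0(|m|+h)\},\qquad A(\hat\delta)=A(\hat\delta_-)+O(\sqrt{\bar d}/n).$$
Integrating first over $\varepsilon$, and then using (A.5) and $\mathbb E\{f_x(0)zz^\intercal\}=P$, we get
$$\begin{aligned}\mathbb E\Big\{z^\intercal A(\hat\delta)\frac{\partial\hat\delta}{\partial\varepsilon}\Big\}&=\mathbb E\big[f_x(0)z^\intercal A(\hat\delta_-)\{\hat\delta_-(\tau)-\hat\delta_-(\tau-1)\}\big]+O(\omega)\\&=\mathbb E\operatorname{tr}\{A(\hat\delta_-)H_-^{-1}\}+O(\omega).\end{aligned} \tag{A.10}$$

It remains to restore the deleted observation. Put $H'=\nabla^2\mathcal L_-(\hat\delta)$. Since $H-H'$ is positive semidefinite of rank at most one, $\|H^{-1}-H'^{-1}\|_*\le2/n$. With $W$ the window for $\mathcal L_-$ at $\hat\delta_-$, Cauchy–Schwarz and (3.3) give
$$\|H'-H_-\|_*\le h^{-2}\sum_{j\in W}|\langle x_j,\hat\delta-\hat\delta_-\rangle|\,\|x_j\|^2+CndL_0\sqrt b\le Cn\big(\sqrt{\bar d}+L_0\bar d\sqrt b\big).$$
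It follows that $\sqrt b\,\|H^{-1}-H_-^{-1}\|_*\le C\omega$. Also,
$$\|A(\hat\delta)-A(\hat\delta_-)\|\,\|H^{-1}\|_*\le Cb\sqrt{\bar d}/n\le C\omega .$$
So (A.10) equals $\Theta+O(\omega)$. Taking expectations in (A.9),
$$(|\mathcal I|+|\mathcal J|)\,\Theta=\operatorname{tr}A(\mathbb E\hat\delta)+O(n\omega).$$
By (A.7), the trace on the right is at most $Cd(L_0b+\|\mu\|)$ in magnitude. This proves (A.8).

*Step 3: replacing one summand.* Now let $\mathcal L$ have $n-1$ terms, let $(x,\varepsilon)$ be a new observation, and put $m=\langle x,\hat\delta\rangle$. Write $\psi(t)=\tau-I(t\le0)$, and define
$$\Phi(a)=\max_\delta\{a\langle x,\delta\rangle-\mathcal L(\delta)\},\qquad\Gamma(a)=\Phi(a)-\Phi(0)-am .$$
Since $\Phi'(a)=\langle x,\hat\delta(a)\rangle$, Proposition 3.2 gives $0\le\Gamma\le Cb$ and
$$\Gamma(\tau)-\Gamma(\tau-1)=(\tau-\tfrac12)z^\intercal H^{-1}z+O(\sqrt{\bar d}\,Y). \tag{A.11}$$

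First add the smoothed loss $\ell$. Suppose $|\varepsilon-m|>2h$, and put $a=\psi(\varepsilon-m)$. The inequality $\rho_{\tau,h}(t)\ge at$ is an equality at $t=\varepsilon-\langle x,\hat\delta(a)\rangle$. Hence
$$\max(-\mathcal L-\ell)=\Phi(0)-\rho_\tau(\varepsilon-m)+\rho_\tau(\varepsilon)+\Gamma\{\psi(\varepsilon-m)\}.$$
If $|\varepsilon-m|\le2h$, the same formula holds with error $O(h)$, and this event has probability $O(h)$. Furthermore,
$$\mathbb E_\varepsilon\Gamma\{\psi(\varepsilon-m)\}=\mathbb E_\varepsilon\Gamma\{\psi(\varepsilon)\}-\{F_x(m)-\tau\}\{\Gamma(\tau)-\Gamma(\tau-1)\}.$$
Using $F_x(m)-\tau=f_x(0)m+O(L_0m^2)$, (A.5) and (A.11), we conclude that
$$\mathbb E\max(-\mathcal L-\ell)=\mathbb E[\Phi(0)-Q(\hat\delta)+\Gamma\{\psi(\varepsilon)\}]-(\tau-\tfrac12)\Theta+O(h^2+\omega).$$

Next add the surrogate $\tilde\ell$ instead. Within distance $C\sqrt{\bar d}/n$ of $\hat\delta$, the function $Q_h$ varies by $O(b/\sqrt n)$. Therefore
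$$\max(-\mathcal L-\tilde\ell)=\Phi\{\psi(\varepsilon)\}-Q(\hat\delta)+O(h^2+\omega).$$
Since $\mathbb E\{\psi(\varepsilon)m\}=0$, the main terms in the two expected maxima coincide. By (A.8), their difference is $O(h^2+\omega+b\|\mu\|)$. Replacing all $n$ summands gives, on each $\mathcal A_k$,
$$\mathbb E\max\Big(-\sum_i\ell_i\Big)=n\,\mathbb E\max_\delta\{\langle\xi_1,\delta\rangle-Q(\delta)\}+O\{n(h^2+\omega+b\|\mu\|)\}. \tag{A.12}$$

*Step 4: the surrogate maximum.* For large $C_1$, we have $\|\xi_k\|\le r$ outside a negligible event. Write $\delta=\xi_k+v$ with $v=P_kv$. The function being maximized on the right of (A.12) equals
$$\tfrac12\|\xi_1\|^2-\tfrac12\|\xi_1-\xi_k\|^2-R(\xi_k)-\langle\nabla R(\xi_k),v\rangle-\tfrac12\{1+O(L_0\sqrt b)\}\|v\|^2 .$$
Maximizing the last two terms gives $\|P_k\nabla R(\xi_k)\|^2/2+O(L_0^3b^{5/2})$. The error is $O(b^2)$ for small $b_0$. Subtracting the case $k=0$ from the case $k=1$ proves the proposition. ∎

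### A.4 Proof of Proposition 3.4

We use the Efron–Stein inequality in the form
$$\mathbb E\|V-\mathbb EV\|^2\le\sum_i\mathbb E\|V-V_i\|^2,$$
where $V_i$ does not depend on observation $i$. As before, "$-$" denotes deletion of that observation.

*Step 1: the tested coordinates.* By (A.6) and Proposition 3.2,
$$\hat\delta_1-\hat\delta_{1,-}=a_iH_-^{-1}x_i+O(Y).$$
Here $a_i=\psi_i$ unless $|\varepsilon_i|\le|\langle x_i,\hat\delta_{1,-}\rangle|+2h$. Independence and (3.3) imply
$$\mathbb E\|\Pi(nH_-^{-1}-\mathbf I)x_i\|^2\le Cq\kappa^{-2/3},\qquad\mathbb E\|(a_i-\psi_i)\Pi x_i\|^2\le Cq\sqrt b .$$
Apply Efron–Stein to $\Pi(\hat\delta_1-\xi_1)$, and bound its mean by (A.7). This yields
$$n\mathbb E\|\Pi D-\nu\|^2=n\mathbb E\|\Pi(\hat\delta_1-\xi_1)\|^2\le C(q\kappa^{-2/3}+L_0^2nb^2). \tag{A.13}$$

*Step 2: the nuisance coordinates.* We claim that the full gradient satisfies
$$\|\nabla\mathcal L(\hat\delta_0)+nD\|\le C\kappa^{-1/3}n\|D\|. \tag{A.14}$$
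If $\|D\|\le\kappa^2b$, this follows from (3.3) on $\mathcal A_1$.

Otherwise, choose $\kappa'=2^j\kappa$ with $2\|D\|\le\kappa'^2b<8\|D\|$. Since $\|D\|\le2r$, we have $\kappa'\le b^{-1/3}$. There are $O(\log n)$ possible values, so Proposition 3.1 applies to all of them simultaneously.

Let $\mathcal L'$ be the loss with bandwidth $h'=\kappa'b$. Its unrestricted minimizer is within $Ch'$ of $\hat\delta_1$, because both are that close to an unsmoothed minimizer. Thus (3.3) for $\mathcal L'$ holds on the segment from $\hat\delta_0$ to $\hat\delta_1$.

The function $\psi_h-\psi_{h'}$ is bounded by one and vanishes outside $[-h',h']$. At both endpoints of the segment, therefore,
$$\|\nabla\mathcal L-\nabla\mathcal L'\|\le Cnh'\le Cn\|D\|/\kappa .$$
Integrating $\nabla^2\mathcal L'$ along the segment proves (A.14).

Since $P_0\nabla\mathcal L(\hat\delta_0)=0$, (A.14) implies $\|P_0D\|\le C\kappa^{-1/3}\|\Pi D\|$ for large $\kappa_0$. Together with (A.13) and $n\mathbb E\|\nu\|^2\le C\bar q$, this proves the bound on $n\mathbb E\|D-\nu\|^2$.

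*Step 3: the variance of the statistic.* Put $\nu_-=\nu-\psi_i\Pi x_i/n$. Deleting an observation changes $D$ and $\nu$ by $O(\sqrt{\bar d}/n)=O(b)$. The bound just proved therefore also holds for $D_--\nu_-$.

On either parameter space, $\min\mathcal L-\min\mathcal L_-$ lies between $\ell_i(\hat\delta)$ and $\ell_i(\hat\delta_-)$. These values differ by $O(b)$. Hence
$$\Lambda-\Lambda_-=\bar a_i\langle x_i,D_-\rangle+O(b),$$
where $|\bar a_i|\le1$, and $\bar a_i=\psi_i$ unless $|\varepsilon_i|\le|\langle x_i,\hat\delta_{0,-}\rangle|+|\langle x_i,\hat\delta_{1,-}\rangle|+h$. Also,
$$\tfrac n2(\|\nu\|^2-\|\nu_-\|^2)=\psi_i\langle x_i,\nu_-\rangle+O(b).$$
The difference of these increments is
$$\bar a_i\langle x_i,D_--\nu_-\rangle+(\bar a_i-\psi_i)\langle x_i,\nu_-\rangle+O(b).$$
By independence, its second moment is at most $C(\mathbb E\|D_--\nu_-\|^2+\sqrt b\,\bar q/n+b^2)$. Efron–Stein completes the proof. ∎

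### A.5 Proof of Proposition 3.5

Fix $x$, independent of the sample, with $v=v_k(x)>0$; the case $v=0$ contributes nothing. The variable $V=\langle P_kx,\xi_1\rangle/\sqrt v$ is a standardized sum of independent, identically distributed variables with bounded sub-Gaussian norm. The Berry–Esseen theorem and the sub-Gaussian tail bound give
$$|\mathbb P(V\le t\mid x)-\mathbb P(U\le t)|\le C\min(n^{-1/2},e^{-ct^2}).$$
Since $|\phi_x'(t)|\le L_0t^2$, integration by parts yields
$$\big|\mathbb E\{\phi_x(\sqrt vV)-\phi_x(\sqrt vU)\mid x\}\big|\le CL_0v^{3/2}\frac{(\log n)^{3/2}}{\sqrt n}\le CL_0v^{3/2}\sqrt b .$$
As $\mathbb Ev_k(x)^{3/2}\le Cb^{3/2}$, this proves (3.4).

By Gaussian integration by parts and Condition 3,
$$\Big|\frac{d}{dv}\mathbb E_U\phi_x(\sqrt vU)\Big|=\frac14\big|\mathbb E_U\{f_x(\sqrt vU)+f_x(-\sqrt vU)-2f_x(0)\}\big|\le CL_1v^{s/2}.$$
The matrix $\boldsymbol\Sigma-P_0\boldsymbol\Sigma P_0$ has rank at most $2q$ and norm at most $C$. Hence $v_1(x)-v_0(x)$ has $L^2$ norm $O(q/n)$. Cauchy–Schwarz and (3.4) give
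$$n|\mathbb E\{R(\xi_1)-R(P_0\xi_1)\}|\le C(L_1qb^{s/2}+L_0nb^2).$$
Finally, the bound on $\nabla R$ gives $\mathbb E|R(P_0\xi_1)-R(\xi_0)|\le CL_0b\|\mu\|$. This proves (3.5). ∎
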